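# Reinforcement Learning with Out-of-Order Delayed Observations: Regret Is Governed by the Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for tabular reinforcement learning (RL) with delayed state observations grow with the maximal delay $D$ and require observations to arrive in order. We remove both restrictions. For unknown, state-dependent delays that may reorder the observations, we prove regret $\tilde O(\sqrt{H^3SAK\bar L})$ up to a lower-order term. Here $S,A,H,K$ are the numbers of states, actions, steps and episodes, and $\bar L$ is at most one plus the expected largest age of the freshest observation in an episode. This quantity is at most $1+D$, and it can be constant when $D$ is as large as the horizon. We prove a lower bound that matches up to logarithms for every i.i.d. delay distribution. For instance, delays uniform on $\{0,\dots,D\}$ cost a factor $D^{1/4}$, while a constant delay $D$ costs $D^{1/2}$. We also show that if the current state may influence when older observations arrive, the cost becomes $\min\{2^D,\sqrt S\}^{1-o(1)}$, even with in-order arrival. One algorithm attains all of our upper bounds.

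## 1 Introduction

A controller that receives its measurements over a network must often act before the current state reaches it. Its decisions then depend on an old state and on all actions taken since, and the number of such combinations is exponential in the delay.

Chen et al. (2023) showed that learning is nevertheless efficient. Their main theorem bounds the regret in a time-inhomogeneous Markov decision process (MDP) by

$$\tilde O\big((H\wedge D)^{5/2}\sqrt{H^3SAK}+H^4S^2A\big).$$

Lee and Jamieson (2026) reduced the delay factor to $\sqrt D$. They proved regret $\tilde O(H\sqrt{DSAK})$ for time-homogeneous MDPs, and a lower bound for constant delays that matches it up to logarithms. To our knowledge this is the best previous result.

**Why existing results do not suffice.** Both bounds charge for the maximal delay, so an occasional outage costs as much as a permanent one. Both also assume that observations arrive in order. This excludes independent per-packet delays, under which a fast packet can overtake a slow one. Buffering restores the order, but it withholds fresh information and can lower the optimal value. Finally, both models fix the delay of a packet by the time it is sent, and the role of this condition has not been examined.

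**Our results.** The *age* at a given step is the time elapsed since the freshest received state was generated. Let $\Lambda$ be the largest age in an episode.

- For delays fixed at sending time, with arrival in any order, we prove regret $\tilde O(\sqrt{H^3SAK(1+\mathbb E\Lambda)})$ plus a lower-order term (Theorem 4.1). The delay law may be unknown and correlated with the transitions. Up to logarithms, the theorem implies the upper bounds of both papers above. Already in their models, it can improve on the better of the two by a factor $\sqrt H$.
- For every i.i.d. delay distribution, we determine the minimax regret up to logarithms for large $K$ (Theorem 4.2 and Corollary 4.3). It is governed by the median age, which can be far smaller than the median delay.
- For a queue whose service depends on the current state, we prove upper and lower bounds with delay factor $\min\{2^D,\sqrt S\}^{1-o(1)}$ (Theorems 5.1 and 5.2). So a polynomial dependence on $D$ is no longer compatible with the $\sqrt{SAK}$ rate.

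### 1.1 Related Work

State augmentation for delayed MDPs is classical (Katsikopoulos and Engelbrecht, 2003; Walsh et al., 2007). Bouteiller et al. (2021) use it in deep RL with random delays. Age of information was introduced by Kaul et al. (2012), and Li et al. (2024) study its role in the remote control of MDPs. Delayed *feedback* (Howson et al., 2023) is a different problem, in which the policy sees the current state and only the training data are late.

Our algorithm is a version of the optimistic initial model of Szita and Lőrincz (2008), which adds fictitious transitions to a rewarding absorbing state. Without delays, such transitions were used by Tiapkin et al. (2022), and Lee and Oh (2025) showed that inverse-count bonuses are minimax optimal.

The analysis borrows the past-reward bookkeeping of Chen et al. (2023) and the union bound over action sequences used by them and by Lee and Jamieson (2026). It also uses the total-variance argument of Azar et al. (2017) and Hellinger changes of measure as in Foster et al. (2021). The main new step is a decomposition of the value according to age, with a separate variance budget for each piece.

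Our lower bounds use the waiting construction of Domingues et al. (2021). The idea of making the agent enter a code without seeing the state is due to Lee and Jamieson (2026), who reduce from $\ell_1$-norm estimation. We use linear codes to build moment-matching priors (cf. Cai and Low, 2011), which avoids their logarithmic loss.

### 1.2 MDP Preliminaries

We consider $K$ episodes of length $H$, with $S$ states, $A$ actions and known rewards $r_h(s,a)\in[0,1]$. The unknown dynamics are indexed by *rows* $z$, and $Z$ denotes the number of rows. In the time-inhomogeneous case, step $h$ uses the row $z_h=(h,s_h,a_h)$ and $Z=HSA$. In the time-homogeneous case, $z_h=(s_h,a_h)$ and $Z=SA$. We write $R_h=\sum_{i\le h}r_i(s_i,a_i)$ and $R=R_H$.

**Notation.** We write $a\wedge b=\min\{a,b\}$, $[n]=\{1,\dots,n\}$ and $a_{i:j}=(a_i,\dots,a_j)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a failure probability $\gamma\in(0,1)$, let $\iota=\log(3SAHK/\gamma)$. The squared Hellinger distance is $\mathsf h^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$.

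## 2 Problem Formulation

The system carries a delay variable $d_h\in\{0,\dots,H\}$, and we set $x_h=(s_h,d_h)$. After action $a_h$, the environment draws

$$y_h=(s_{h+1},\xi_h)\sim P_{z_h},\qquad d_{h+1}\sim G_h(\cdot\mid x_h,a_h,y_h).$$

The laws $P_z$ are unknown and the kernels $G_h$ are known. The *mark* $\xi_h$ lies in a finite set $\Xi$ and carries the unknown part of the delay mechanism. A known mechanism needs no marks. We write $\mathrm{Var}_z$ for variance under $P_z$.

Let $B$ be a known bound on the support size of every $P_z$. One can always take $B=S|\Xi|$, and $B=S$ without marks. In the *product case*, the agent knows that $s_{h+1}$ and $\xi_h$ are independent given $z_h$. Then $B$ only needs to bound the sum of their support sizes, so $B=S+|\Xi|$ suffices.

> **Protocol 1.** In episode $k$:
> 1. The agent is shown $x_1^k$, which may depend on earlier episodes.
> 2. At each step $h$, it receives some time-stamped packets $x_t$ with $t\le h$, and then chooses $a_h$.
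> 3. After step $H$, the whole trajectory is revealed, including the marks.

The last item is also assumed by Chen et al. (2023) and Lee and Jamieson (2026). It is a form of hindsight observability (Lee et al., 2023).

Let $t_h$ be the largest index received by step $h$, and set $t_{H+1}=H+1$. The age at step $h$ is $h-t_h$, and

$$\Lambda=\max_{h\le H}\,(h-t_h).$$

A policy is *executable* if it uses only what the agent has observed. Let $V^\pi(x_1)=\mathbb E^\pi[R\mid x_1]$, and let $V^*(x_1)$ be its maximum over executable policies. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(x_1^k)-V^{\pi^k}(x_1^k)\big).$$

### 2.1 MDPs with Packet Delays

**Assumption 2.1.** For each $t\ge2$, packet $t$ arrives at step $t+d_t$.

This assumption covers the following models.

- *Chen et al. (2023).* Take the product case with $\xi_h\in\{0,\dots,H\}$ and $d_{h+1}=(d_h+\xi_h)\wedge H$. Truncation at $H$ changes nothing within an episode.
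- *Lee and Jamieson (2026).* Take the product case with $\xi_h\ge-1$, and let $d_{h+1}$ be $d_h+\xi_h$ clipped to $[0,D]$.
- *Per-packet delays.* Take $d_{h+1}=\xi_h$, with any joint law of $(s_{h+1},\xi_h)$. Packets may now overtake each other, which the first two models forbid.

### 2.2 MDPs with Queue Delays

**Assumption 2.2.** We have $d_1=0$ and $d_{h+1}\le(d_h+1)\wedge D$. The packets received by step $h$ are exactly $1,\dots,h-d_h$.

Here $d_h$ is the length of a first-in first-out queue. The number of packets leaving it can depend on the current state, as when link quality depends on the position of a robot. The arrival times of old packets may therefore carry information about newer states.

## 3 Construction of the Augmented MDP

### 3.1 Augmented States and Value Processes

Under Assumption 2.1, the augmented state is $\tau_h=(h,t_h,x_{t_h},a_{t_h:h-1})$. Under Assumption 2.2, it also contains $d_{t_h+1:h}$. In both cases the agent knows $\tau_h$. Let $\Pi$ be the set of deterministic policies $a_h=\pi(\tau_h)$.

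We use two filtrations. The first, $\mathcal F_h$, is generated by the trajectory up to $x_h$. The second, $\mathcal G_h$, is generated by $\tau_h$ and the trajectory up to $x_{t_h}$. For $\pi\in\Pi$, the action $a_h$ is measurable with respect to both.

**Proposition 3.1.** *Under either assumption, $(\tau_h)$ is an MDP with respect to $(\mathcal G_h)$, with reward $R_{t_{h+1}-1}-R_{t_h-1}$ at step $h$. Some $\pi^*\in\Pi$ is optimal among executable policies for every $x_1$.*

*Let $V^\pi(\tau)$ and $V^*(\tau)$ be the value functions of this MDP, and put*

$$\Phi^\pi_h=R_{t_h-1}+V^\pi(\tau_h),\qquad \Phi^*_h=R_{t_h-1}+V^*(\tau_h).$$

*Under any $\pi\in\Pi$, we have $\Phi_h^\pi=\mathbb E^\pi[R\mid\mathcal G_h]$, and $\Phi^*$ is a $\mathcal G$-supermartingale. Moreover, $0\le\Phi^\pi_h\le\Phi_h^*\le H$ and $\Phi^*_{H+1}=R$.*

### 3.2 Variance of Hidden Transitions

Estimation errors occur in the hidden transitions, whereas values are defined on augmented states. To connect the two, let $\sigma_h=\min\{u:t_u\ge h\}$. For a policy $\pi\in\Pi$ and a $\mathcal G$-adapted process $\Psi$, define

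$$\Psi^{[h]}(y)=\mathbb E^\pi\big[\Psi_{\sigma_{h+1}}\mid\mathcal F_h,\ y_h=y\big],\qquad y\in\operatorname{supp}P_{z_h}.$$

**Proposition 3.2.** *If $\Psi$ is a $\mathcal G$-supermartingale under $\pi$ and $|\Psi|\le H$, then*

$$\mathbb E^\pi\sum_{h=1}^H\mathrm{Var}_{z_h}(\Psi^{[h]})\le\mathbb E^\pi\Psi_{H+1}^2+2H\,\mathbb E^\pi[\Psi_1-\Psi_{H+1}].$$

*In addition, $(\Phi^\pi)^{[h]}(y)=\mathbb E^\pi[R\mid\mathcal F_h,y_h=y]$.*

Both propositions are proved in Appendix A.

## 4 RL with Packet Delays and Regret Analysis

The algorithm modifies the estimated model and then plans in it. Its bonus depends only on the row.

> **Algorithm 1.** Set $m=\sqrt{K/Z}+C_0B\iota$, where $C_0$ is a large absolute constant. In episode $k$:
> 1. Let $N(z)$ be the number of visits to row $z$ in earlier episodes, and let $\hat P_z$ be the empirical law of their outcomes. In the product case, use the product of the two empirical marginals.
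> 2. Put $\kappa(z)=m/(N(z)+m)$. Add an absorbing state $\dagger$ with reward $0$ and delay variable $0$.
> 3. Form the model in which row $z$ pays $r_h(s,a)+2H\kappa(z)$, moves to $\dagger$ with probability $\kappa(z)$, and otherwise follows $\hat P_z$ and $G_h$.
> 4. Play a policy $\pi^k\in\Pi$ that is optimal in this model from $x_1^k$.

### 4.1 Regret Bound

**Theorem 4.1 (Regret bound for packet delays).** *Suppose Assumption 2.1 holds, and let*

$$\bar L=1+\frac1K\sum_{k=1}^K\mathbb E^{\pi^k}[\Lambda\wedge B\mid x_1^k].$$

*With probability at least $1-\gamma$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le C\Big(H\sqrt{ZK\bar L\,\iota^3}+HZB\iota^2\Big).$$

*For time-inhomogeneous MDPs, this is $C\big(\sqrt{H^3SAK\bar L\iota^3}+H^2SAB\iota^2\big)$.*

The proof is in Appendix B.1.

**Comparison with earlier bounds.** If $t_h<h$, then packet $t_h+1$ has not arrived, so $h-t_h\le d_{t_h+1}$. Hence $\Lambda\le\max_{h\le H}d_h$.

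In the model of Chen et al. (2023), take $B=S+H+1$. Their factor $(H\wedge D)^{5/2}$ is replaced by at most $\sup_{\pi,x_1}(1+\mathbb E^\pi d_H)^{1/2}$, at the price of one factor $\iota$. Their lower-order term $H^4S^2A$ is replaced by $H^2SA(S+H)$. With $Z=SA$, Theorem 4.1 also recovers the bounds of Lee and Jamieson (2026), for both known and unknown delay laws, up to a factor $\sqrt\iota$.

**Rare long delays.** In the model of Chen et al., let $d_1=0$. Let $\xi_h=H$ with probability $H^{-2}$, and $\xi_h=0$ otherwise. The maximal delay is $H$, so for $S\ge H$ the best earlier bound has delay factor $\sqrt H$. In Theorem 4.1, $\bar L\le2$, which gives the undelayed rate.

**Adaptivity and planning.** The algorithm needs no estimate of $\bar L$. It makes one call per episode to a planner for a known delayed MDP with $S+1$ states. If the planner returns an $\varepsilon$-optimal policy in $\Pi$, the bound increases by $2K\varepsilon$. Exact planning is NP-hard in general (Walsh et al., 2007), and we make no claim of polynomial running time.

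**Proof sketch.** Fix a transition. Until a packet sent after it arrives, the agent's actions cannot depend on its outcome. If we stop $\Phi^*$ when the age first reaches $n$, fewer than $n$ such actions matter, and a union bound over them costs a factor $n$ in variance. We split $\Phi^*$ at the times when the age first reaches $1,2,4,\dots$. By Proposition 3.2, the piece starting at age $n$ has total variance $O(H^2\,\mathbb P(\Lambda\ge n))$. Summing $n\,\mathbb P(\Lambda\ge n)$ over dyadic $n$ gives $O(\mathbb E\Lambda)$.

### 4.2 Lower Bound for Every Delay Distribution

Let the packet delays be i.i.d. with law $F$ on $\{0,1,\dots\}\cup\{\infty\}$, independent of the transitions and truncated at $H$. Define

$$q(\ell)=\prod_{i=0}^{\ell-1}\mathbb P_{d\sim F}(d>i),\qquad \alpha_F=\inf\{\ell\ge1:q(\ell)<1/2\}.$$

Thus $q(\ell)$ is the probability that none of the last $\ell$ packets has arrived, and $\alpha_F-1$ is a median of the stationary age.

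**Theorem 4.2.** *Fix any $F$, and let $L=\alpha_F\wedge H\wedge S$. Suppose $S\ge8$, $A\ge2$, $H\ge C\log S$ and $K\ge LHSA$. For every algorithm, even one that knows $F$, some time-inhomogeneous MDP has*

$$\mathbb E[\mathrm{Regret}(K)]\ge c\sqrt{H^3SAKL}.$$

**Corollary 4.3.** *Suppose in addition that $K\ge HS^3A$. For every known $F$, the minimax expected regret is*

$$\tilde\Theta\Big(\sqrt{H^3SAK\,(\alpha_F\wedge H\wedge S)}\Big).$$

*The same holds for unknown $F$ if $S\ge\alpha_F\wedge H$ and $K\ge HSA(S+H)^2$.*

The proofs are in Appendices B.2 and B.3. The table gives three examples, assuming $\alpha_F\le H\wedge S$.

| Delay law | $\alpha_F$ | Factor multiplying $\sqrt{H^3SAK}$ |
|---|---|---|
| Constant $D$ | $D+1$ | $D^{1/2}$ |
| Uniform on $\{0,\dots,D\}$, or geometric with mean $D$ | $\Theta(\sqrt D)$ | $D^{1/4}$ |
| Any law with $F(\{0\})\ge1/2$, even with infinite mean | at most $2$ | $1$ |

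The first row is the time-inhomogeneous counterpart of the rate of Lee and Jamieson (2026). The second follows from $q(\ell)=\exp(-\Theta(\ell^2/D))$ for $1\le\ell\le D/2$.

## 5 RL with Queue Delays and Regret Analysis

Under Assumption 2.2, the agent can react to arrival times while it waits for a state. Its actions during the wait form a decision tree with up to $4^D$ nodes.

### 5.1 Regret Bound

**Theorem 5.1.** *Suppose Assumption 2.2 holds. With probability at least $1-\gamma$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le C\Big(H\sqrt{ZK\,(4^D\wedge B)\,\iota^3}+HZB\iota^2\Big).$$

### 5.2 Lower Bound on Regret

**Theorem 5.2.** *Let $Q=4^D\wedge S$. Suppose $S\ge8$, $A\ge2$, $H\ge C\log S$ and $K\ge QHSA$. There is a known queue mechanism without marks, satisfying Assumption 2.2, such that for every algorithm some time-inhomogeneous MDP has*

$$\mathbb E[\mathrm{Regret}(K)]\ge c\,2^{-C\sqrt{\log Q}}\sqrt{H^3SAKQ}.$$

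Both proofs are in Appendix C.

**Role of the delay mechanism.** Without marks we can take $B=S$. For large $K$, the two bounds then agree up to logarithms and a factor $Q^{o(1)}$. For $S=4^D$, queue delays cost a factor $2^{D-O(\sqrt D)}$, while packet delays bounded by $D$ cost at most $\sqrt{D+1}$. So in-order arrival is neither necessary nor sufficient for a polynomial delay factor.

## 6 Conclusion

When delays are fixed at sending time, regret is controlled by the expected largest age of the agent's information, in any order of arrival. This is tight up to logarithms for every i.i.d. delay law. When later states can influence the arrival of earlier packets, the cost can be exponential in the delay. We have not optimized the logarithmic factors or the lower-order term, and our results rely on trajectories being revealed after each episode.

## Appendix A. Omitted Proofs in Section 3

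### A.1 Proof of Proposition 3.1

Every packet received by step $h$ has index at most $t_h$. The data generating $\mathcal G_h$ therefore determine all observations, arrival times and actions so far. They also determine the data generating $\mathcal G_u$ for $u\le h$. Hence $(\mathcal G_h)$ is a filtration, and every executable policy is a mixture of deterministic $\mathcal G$-adapted policies.

Fix such a policy and an atom of $\mathcal G_h$ with positive probability. Put $t=t_h$. The atom prescribes the trajectory up to $x_t$ and the actions $a_{t:h-1}$. Its only constraint on the hidden segment $(y_t,x_{t+1},\dots,y_{h-1},x_h)$ is the following:

- under Assumption 2.1, $i+d_i>h$ for all $t<i\le h$;
- under Assumption 2.2, $d_{t+1:h}$ takes the value recorded in $\tau_h$.

All segments satisfying the constraint produce the same $\mathcal G_u$-data for $u\le h$, and so the same actions. The conditional probability of such a segment is thus proportional to the product of its transition probabilities. This conditional law depends only on $\tau_h$.

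The pair $(\tau_{h+1},R_{t_{h+1}-1}-R_{t_h-1})$ is a function of $\tau_h$, the segment, $a_h$ and one further transition. Its law given $\mathcal G_h$ therefore depends only on $(\tau_h,a_h)$, which is the MDP property.

The rewards sum to $R$, because $t_1=1$ and $t_{H+1}=H+1$. The remaining claims follow from backward induction, the Bellman equations and $V^*(\tau_h)\le H-t_h+1$. ∎

### A.2 Proof of Proposition 3.2

The $\sigma_h$ are nondecreasing $\mathcal G$-stopping times, with $\sigma_1=1$, $\sigma_{H+1}=H+1$ and $\mathcal F_h\subseteq\mathcal G_{\sigma_h}$. Put $X_h=\mathbb E[\Psi_{\sigma_h}\mid\mathcal F_h]$ and $\bar X_h=\mathbb E[X_{h+1}\mid\mathcal F_h]$. Optional stopping gives

$$\bar X_h=\mathbb E\big[\mathbb E[\Psi_{\sigma_{h+1}}\mid\mathcal G_{\sigma_h}]\mid\mathcal F_h\big]\le X_h.$$

Since $\Psi^{[h]}(y_h)=\mathbb E[X_{h+1}\mid\mathcal F_h,y_h]$, we obtain

$$\mathbb E\,\mathrm{Var}_{z_h}(\Psi^{[h]})\le\mathbb E[X_{h+1}^2-\bar X_h^2]\le\mathbb E[X_{h+1}^2-X_h^2]+2H\,\mathbb E[X_h-X_{h+1}].$$

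Summing over $h$ proves the inequality. The last claim follows from $\Phi^\pi_{\sigma_{h+1}}=\mathbb E[R\mid\mathcal G_{\sigma_{h+1}}]$ and the tower property. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

We use Lemmas D.1 and D.2, and the notion of an $\ell$-regular function, from Appendix D.

Fix an episode and its initial state, and freeze the earlier data. Expectations $\mathbb E^\pi$ refer to a fresh trajectory of the true model. For $\pi\in\Pi$, write $\mathrm{gap}(\pi)=V^*(x_1)-V^\pi(x_1)$ and $N_h=N(z_h)$. Define

$$f_h=(\Phi^\pi)^{[h]},\qquad g_h=(\hat P_{z_h}-P_{z_h})f_h,\qquad e_h=N_h\Big(|g_h|-\frac{C_1HB\iota}{N_h}\Big)_+^2,$$

with $g_h=e_h=0$ when $N_h=0$. Here $C_1$ is a sufficiently large absolute constant. These quantities are $\mathcal F_h$-measurable. The estimation error of $\pi$ is measured by

$$\mathcal E(\pi)=\mathbb E^\pi\sum_{h=1}^He_h.$$

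We first bound $\mathcal E(\pi)$, then relate it to the value in the planning model, and finally sum over episodes.

**Counting stopped value functions.** Let $\zeta_n$ be the first step $u\le H$ with $u-t_u\ge n$, or $H+1$ if there is none. These are $\mathcal G$-stopping times, with $\zeta_0=1$ and $\zeta_\infty=H+1$.

**Lemma B.1.** *For every $n\ge1$ and row $z$, there is a nonrandom set $\mathcal W_n(z)$ of functions bounded by $H$, with $\log|\mathcal W_n(z)|\le Cn\iota$, such that the following holds. For every $\pi\in\Pi$, every $h$ and every history with $z_h=z$, the function $(\Phi^*_{\cdot\wedge\zeta_n})^{[h]}$ is uniformly within $1/K$ of a member of $\mathcal W_n(z)$ plus a constant.*

*Proof.* Condition on $\mathcal F_h$, and write $\sigma=\sigma_{h+1}$. If $\zeta_n\le h$, the function is constant, so we include $0$ in $\mathcal W_n(z)$. Suppose now that $\zeta_n>h$.

The arrival times of packets $1,\dots,h$ are $\mathcal F_h$-measurable. Let $t_u^\circ,\tau_u^\circ,a_u^\circ$ be the values that $t_u,\tau_u,a_u$ take at a step $u\in(h,H]$ if no later packet has arrived. They are determined by $\mathcal F_h$ and $\pi$, and they equal the true values for $u<\sigma$.

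Let $v$ be the first $u\in(h,H]$ with $u-t_u^\circ\ge n$, or $H+1$ if there is none. Since $t_u^\circ\le h$, we have $v\le h+n$. Also $\sigma\wedge\zeta_n=\sigma\wedge v$. Therefore

$$\Phi^*_{\sigma\wedge\zeta_n}-R_h=\mathbf 1\{\sigma\le v\}\Big(\sum_{h<i<t_\sigma}r_i(s_i,a_i)+V^*(\tau_\sigma)\Big)+\mathbf 1\{\sigma>v\}\,\beta.$$

Here $\beta=R_{t_v^\circ-1}+V^*(\tau_v^\circ)-R_h\in[-H,H]$ is $\mathcal F_h$-measurable. If $v=H+1$, take $\beta=0$.

Because $t_\sigma>h$, the state $\tau_\sigma$ involves only the trajectory after step $h$. So the conditional expectation of the right side, as a function of $y_h$, is determined by the true model and the tuple

$$(h,\ x_h,\ a_h,\ v,\ a^\circ_{h+1:v-1},\ \beta).$$

Round $\beta$ to a multiple of $1/K$. The number of resulting tuples is at most $H^2S(H+1)A^n(2HK+1)$. ∎

**Bounding the estimation error.**

**Lemma B.2.** *There is an absolute constant $C_2$ such that, with probability at least $1-3\gamma/4$, the event of Lemma D.1 holds together with the following bounds, for all episodes, initial states and $\pi\in\Pi$:*

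$$\mathcal E(\pi^*)\le C_2H^2\iota,\tag{1}$$

$$\mathcal E(\pi)\le C_2\Big(H^2\iota^2\big(1+\mathbb E^\pi[\Lambda\wedge B]\big)+HB\iota\,\mathrm{gap}(\pi)\Big).\tag{2}$$

*Proof of (1).* For a fixed history of $\pi^*$, the function $f_h$ does not depend on the data. Call the history *bad* if $f_h$ is not $C\iota$-regular at $z_h$. For $C$ large, Lemma D.2 shows that each history is bad with probability at most $\gamma/(8SH^3K)$.

There are at most $2SH$ initial states. By Fubini's theorem and Markov's inequality, with probability at least $1-\gamma/4$,

$$\sum_{x_1}\sum_{h=1}^H\mathbb P^{\pi^*}(\text{the history at step }h\text{ is bad}\mid x_1)\le\frac1{HK}.$$

Since $e_h\le KH^3$ always, bad histories contribute at most $H^2$ to $\mathcal E(\pi^*)$. On the other histories, Lemma D.1(b) gives $e_h\le C\iota\,\mathrm{Var}_{z_h}(f_h)$. Proposition 3.2, applied to $\Phi^{\pi^*}$, bounds the expected sum of these variances by $H^2$.

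*Proof of (2).* Let $I=\lceil\log_2(B\wedge H)\rceil$. Put $n_{-1}=0$, $n_j=2^j$ for $0\le j\le I$, and $n_{I+1}=\infty$. Define

$$\Psi^j_u=\Phi^*_{u\wedge\zeta_{n_j}}-\Phi^*_{u\wedge\zeta_{n_{j-1}}}\quad(0\le j\le I+1),\qquad\Gamma=\Phi^*-\Phi^\pi.$$

Then

$$f_h=\Phi_1^*+\sum_{j=0}^{I+1}(\Psi^j)^{[h]}-\Gamma^{[h]}.\tag{3}$$

Each $\Psi^j$ sums the increments of $\Phi^*$ between two stopping times, so it is a supermartingale. It starts at zero, is bounded by $H$, and vanishes unless $\Lambda\ge n_{j-1}$. The process $\Gamma$ is a supermartingale in $[0,H]$ that starts at $\mathrm{gap}(\pi)$ and ends at zero. Proposition 3.2 gives

$$\mathbb E^\pi\sum_h\mathrm{Var}_{z_h}\big((\Psi^j)^{[h]}\big)\le3H^2\,\mathbb P^\pi(\Lambda\ge n_{j-1}),\qquad\mathbb E^\pi\sum_h\mathrm{Var}_{z_h}(\Gamma^{[h]})\le2H\,\mathrm{gap}(\pi).\tag{4}$$

Set $\mathcal W_0(z)=\{0\}$. Apply Lemma D.2 to every difference of a member of $\mathcal W_{n_j}(z)$ and a member of $\mathcal W_{n_{j-1}}(z)$, for all $z$ and $0\le j\le I$. By a union bound, with probability at least $1-\gamma/4$, each such difference is $C2^j\iota$-regular at $z$.

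By Lemma B.1 and the second part of Lemma D.2, $(\Psi^j)^{[h]}$ is then $\ell_j$-regular with $\ell_j=C2^j\iota$. This holds for all $j\le I$, all policies and all histories at once. By Lemma D.1(c), $(\Psi^{I+1})^{[h]}$ and $\Gamma^{[h]}$ are $\ell_{I+1}$-regular with $\ell_{I+1}=CB\iota$.

We have $\sum_j\ell_j\le CB\iota$. Apply the regularity bounds to the terms of (3), and then Lemma D.1(b). For $C_1$ large, all terms of order $1/N_h$ are absorbed by $C_1HB\iota/N_h$. The Cauchy–Schwarz inequality then gives

$$e_h\le2(I+2)\sum_{j=0}^{I+1}\ell_j\,\mathrm{Var}_{z_h}\big((\Psi^j)^{[h]}\big)+2\ell_{I+1}\mathrm{Var}_{z_h}(\Gamma^{[h]}).\tag{5}$$

Since $2^{I-1}<B$, summing a geometric series gives

$$\sum_{j=0}^I2^j\,\mathbb P^\pi(\Lambda\ge n_{j-1})\le1+4\,\mathbb E^\pi[\Lambda\wedge B].$$

Also $B\,\mathbb P^\pi(\Lambda\ge2^I)\le\mathbb E^\pi[\Lambda\wedge B]$, because either $2^I\ge B$ or $2^I\ge H>\Lambda$. Taking expectations in (5), and using (4) and $I+2\le C\iota$, proves (2). ∎

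**Approximate optimism.** Let $\tilde V^\pi$ be the value of $\pi$ from $x_1$ in the planning model. Write $V^\pi=V^\pi(x_1)$ and $\kappa_h=\kappa(z_h)$, and set

$$\rho(\pi)=\mathbb E^\pi\Big[1-\prod_{h=1}^H(1-\kappa_h)\Big],\qquad\theta=\frac{C_1B\iota}{m}.$$

We take $C_0\ge\max\{28C_1,16C_2\}$, so that $\theta\le1/28$.

**Lemma B.3.** *On the event of Lemma D.1, for all $\pi\in\Pi$ and all $\bar m\ge m$,*

$$-\frac{10\,\mathcal E(\pi)}{Hm}\le\tilde V^\pi-V^\pi\le\frac{6H\bar m}{m}\rho(\pi)+\frac{8\,\mathcal E(\pi)}{H\bar m}.$$

*Proof.* Let $\tilde{\mathbb P}$ be the trajectory law of $\pi$ in the planning model. Let $\mathbb P^\circ$ be the same law with $P_z$ in place of $\hat P_z$. Let $T$ be the step whose transition enters $\dagger$, with $T=\infty$ if there is none.

We have $\operatorname{supp}\hat P_z\subseteq\operatorname{supp}P_z$, and unvisited rows lead to $\dagger$ surely. Hence $f_h,g_h,e_h$ are defined for $h\le T$ under both laws. Set $e_h=0$ for $h>T$. All sums below are restricted to $h\le H$.

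Write $\rho=\rho(\pi)=\mathbb P^\circ(T\le H)$ and $\tilde\rho=\tilde{\mathbb P}(T\le H)$. Since $(1-\kappa_h)/N_h=\kappa_h/m$ when $N_h\ge1$,

$$\rho=\mathbb E^\circ\sum_{h\le T}\kappa_h,\qquad\tilde\rho=\tilde{\mathbb E}\sum_{h\le T}\kappa_h,\qquad\tilde{\mathbb E}\sum_{h<T}\frac1{N_h}\le\frac{\tilde\rho}m.\tag{6}$$

*Step 1: change of measure.* By Lemma D.1(a), the one-step kernels of the two laws have squared Hellinger distance at most $\theta\kappa_h$ for $h\le T$. They agree for $h>T$. Telescoping the Hellinger affinity $\sum\sqrt{\mathbb P^\circ\tilde{\mathbb P}}$ over the steps gives

$$\mathsf h^2(\tilde{\mathbb P},\mathbb P^\circ)\le\theta\sum_h\sum_\omega\sqrt{\mathbb P^\circ(\omega)\tilde{\mathbb P}(\omega)}\,\kappa_h(\omega)\le\theta\sqrt{\rho\tilde\rho}.$$

Here $\omega$ ranges over histories up to $x_h$ that avoid $\dagger$, and the last step uses Cauchy–Schwarz and (6).

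By data processing, $(\sqrt\rho-\sqrt{\tilde\rho})^2\le\theta\sqrt{\rho\tilde\rho}$. This forces $\rho/2\le\tilde\rho\le2\rho$. For any function $\chi$ of the trajectory with values in $[0,1]$, the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ now gives

$$\tilde{\mathbb E}\chi\le2\mathbb E^\circ\chi+4\theta\tilde\rho.$$

Take $\chi=1\wedge\big(\sum_he_h/(H^2\bar m)\big)$. Up to step $T$, a trajectory under $\mathbb P^\circ$ is a prefix of a true trajectory. Therefore

$$\tilde{\mathbb E}\chi\le\frac{2\mathcal E(\pi)}{H^2\bar m}+4\theta\tilde\rho.\tag{7}$$

*Step 2: telescoping the values.* For $h\le T$, let $Y_h$ be $\mathbb E^\pi[R\mid\mathcal F_h]$ evaluated at the current history. For $h>T$, let $Y_h=R_T+2H$. Then $Y_1=V^\pi$, $\tilde{\mathbb E}Y_{H+1}=\tilde V^\pi$ and $0\le Y_h\le3H$.

On $\{h\le T\}$ we have $Y_h=P_{z_h}f_h$, and so

$$\tilde{\mathbb E}[Y_{h+1}-Y_h\mid\mathcal F_h]=\kappa_h(R_h+2H-Y_h)+(1-\kappa_h)g_h.\tag{8}$$

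The factor $R_h+2H-Y_h$ lies in $[H,2H]$.

Let $\nu$ be the first $h$ with $\sum_{i\le h}e_i>H^2\bar m$, or $H+1$ if there is none. Then $\{h<\nu\}\in\mathcal F_h$, and

$$\tilde{\mathbb P}(\nu\le H)\le\tilde{\mathbb E}\chi,\qquad\sum_{h<\nu}e_h\le H^2\bar m\chi.$$

Summing (8) over $h<\nu$ splits $\tilde V^\pi-V^\pi$ into three parts.

- The remainder $\tilde{\mathbb E}[Y_{H+1}-Y_\nu]$ has absolute value at most $3H\tilde{\mathbb E}\chi$.
- The first terms of (8) contribute between $H\tilde{\mathbb P}(T<\nu)$ and $2H\tilde{\mathbb P}(T<\nu)$. This lies between $H(\tilde\rho-\tilde{\mathbb E}\chi)$ and $2H\tilde\rho$.
- The second terms contribute at most $\tilde{\mathbb E}\sum_{h<\nu\wedge T}|g_h|$ in absolute value.

For the last part, use $|g_h|\le\sqrt{e_h/N_h}+C_1HB\iota/N_h$. Cauchy–Schwarz and (6) give

$$\tilde{\mathbb E}\sum_{h<\nu\wedge T}|g_h|\le H\sqrt{\frac{\bar m}m\tilde\rho\,\tilde{\mathbb E}\chi}+H\theta\tilde\rho\le H\Big(\frac{\bar m}{4m}\tilde\rho+\tilde{\mathbb E}\chi+\theta\tilde\rho\Big).$$

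Combining the three parts with (7) yields

$$H\tilde\rho\Big(1-\frac{\bar m}{4m}-21\theta\Big)-\frac{10\mathcal E(\pi)}{H\bar m}\le\tilde V^\pi-V^\pi\le H\tilde\rho\Big(2+\frac{\bar m}{4m}+17\theta\Big)+\frac{8\mathcal E(\pi)}{H\bar m}.$$

For the lower bound, take $\bar m=m$ and use $\theta\le1/28$. For the upper bound, the bracket is at most $3\bar m/m$, and $\tilde\rho\le2\rho$. ∎

**Regret analysis.** Work on the event of Lemma B.2. In episode $k$, let $\mathrm{gap}_k=\mathrm{gap}(\pi^k)$, $\rho_k=\rho(\pi^k)$ and $L_k=1+\mathbb E^{\pi^k}[\Lambda\wedge B]$. Since $\tilde V^{\pi^k}\ge\tilde V^{\pi^*}$, Lemmas B.2 and B.3 give, for every $\bar m\ge m$,

$$\mathrm{gap}_k\le\frac{10C_2H\iota}m+\frac{6H\bar m}m\rho_k+\frac{8C_2H\iota^2L_k}{\bar m}+\frac{8C_2B\iota}{\bar m}\,\mathrm{gap}_k.\tag{9}$$

The last coefficient is at most $1/2$, so that term can be moved to the left. An $\varepsilon$-optimal planner would add $\varepsilon$ to the right side of (9).

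Let $N^k(z)$ be the count before episode $k$, and define

$$X_k=1\wedge\sum_z\frac{m\,(N^{k+1}(z)-N^k(z))}{N^k(z)+m}.$$

Then $\rho_k$ is at most the conditional mean of $X_k$ given the earlier episodes and $x_1^k$. Since $m\ge1$ and $1\wedge x\le2\log(1+x)$,

$$\sum_kX_k\le2m\sum_z\sum_k\log\frac{N^{k+1}(z)+m}{N^k(z)+m}\le2mZ\log(1+KH).$$

By Lemma D.3, $\sum_k\rho_k\le CmZ\iota$ with probability at least $1-\gamma/4$. Summing (9) gives

$$\mathrm{Regret}(K)\le C\Big(\frac{KH\iota}m+\bar mHZ\iota+\frac{HK\bar L\iota^2}{\bar m}\Big).$$

This holds for all $\bar m\ge m$ at once. Choosing $\bar m=m+\sqrt{K\bar L\iota/Z}$ proves the theorem. ∎

### B.2 Proof of Theorem 4.2

**Common frame.** We use $\lfloor S/4\rfloor$ *lobby* states, at most $S/2$ *coded* states, and two absorbing states, *win* and *lose*. Any other states are unreachable. The reward is $1$ in state *win* at steps $h>H/2$, and $0$ otherwise.

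In the first $\lceil\log_2S\rceil\le H/4$ steps, the agent selects any lobby state through a deterministic binary tree. Transitions depend on time, so the tree can reuse the lobby states. Afterwards a lobby state stays fixed, except at designated *pull steps* in $(H/4,H/2]$. At a pull step, action $0$ stays, and every other action leaves the lobby for good.

An *arm* is a triple consisting of a pull step, a lobby state and a nonzero action. Only the transition laws of the arms are unknown. Every pull will lead to *win* or *lose* through a transition at a step no later than $H/2$.

Let $M\le HSA$ be the number of arms, and put $N_0=\lfloor8K/M\rfloor$. In all constructions below, $H\ge C\log S$ ensures $M\ge16$. The *quality* of an arm is the best probability of winning after pulling it.

**Lemma B.4.** *Let $\mu_0,\mu_1$ be priors on the parameter of an arm. Suppose that:*

1. *for every arm, the laws of $N_0$ outcomes under the two priors are within total variation $1/4$;*
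2. *every arm with a parameter in $\operatorname{supp}\mu_1$ has quality at least $\delta$ above every arm with a parameter in $\operatorname{supp}\mu_0$.*

*Then every algorithm has expected regret at least $HK\delta/8$ on some instance.*

*Proof.* Draw all parameters independently from $\mu_0$. There is at most one pull per episode, so some arm has at most $K/M$ expected pulls. This arm is pulled more than $N_0$ times with probability at most $1/8$.

That event is determined by the first $N_0$ outcomes of the arm and by randomness independent of them. If the parameter of this arm is drawn from $\mu_1$ instead, the event has probability at most $3/8$. As $N_0\le K/2$, at least $5K/16$ episodes in expectation do not pull the arm. Each of them costs at least $H\delta/2$ in expectation. ∎

**Two priors from a linear code.** For an integer $\lambda\ge1$, put $n=256\lambda$. We regard $\{\pm1\}^n$ as a group under coordinatewise multiplication.

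**Lemma B.5.** *There are $w^1,\dots,w^{10\lambda}$ and $v$ in $\{\pm1\}^n$ with the following properties. Let $\mathcal C$ be the subgroup generated by $w^1,\dots,w^{10\lambda}$.*

*(a) The quantity $\mathrm{cor}(\vartheta)=\max_{w\in\mathcal C}|\langle\vartheta,w\rangle|/n$ equals $1$ on $\mathcal C$ and is at most $1/4$ on $v\mathcal C$.*

*(b) Let $J\ge1$ and $\epsilon\in(0,1]$. Let $\vartheta_1,\dots,\vartheta_J$ be independent, uniform on $\mathcal C$ under $\mu_1$ and uniform on $v\mathcal C$ under $\mu_0$. A sample consists of $(j,i)$ uniform on $[J]\times[n]$ and a sign $b$ with mean $\epsilon\vartheta_{j,i}$. If*

$$N\epsilon^2\le\lambda J^{1-2/\lambda}/22,$$

*then the laws of $N$ samples under the two priors are within total variation $1/4$.*

*Proof.* Choose the generators uniformly at random. For a nonempty $E\subseteq[n]$, the character $w\mapsto\prod_{i\in E}w_i$ is trivial on $\mathcal C$ with probability $2^{-10\lambda}$. At most $(256e)^\lambda<2^{10\lambda}$ sets have $|E|\le\lambda$. So we can fix generators for which all these characters are nontrivial. They then have mean zero on every coset of $\mathcal C$.

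For uniform $v$, Hoeffding's inequality gives $\mathbb P(\mathrm{cor}(v)>1/4)\le2^{10\lambda+1}e^{-8\lambda}<1$. Fix $v$ with $\mathrm{cor}(v)\le1/4$. Since $\mathrm{cor}$ is constant on cosets, (a) follows.

For (b), condition on the indices $(j_t,i_t)_{t\le N}$. Samples with different values of $j$ are then independent. Let $N_j$ be the number of samples in group $j$. With respect to the uniform law, their signs have density

$$\sum_U\epsilon^{|U|}\Big(\prod_{t\in U}b_t\Big)\,\mathbb E\prod_{t\in U}\vartheta_{j,i_t},$$

where $U$ ranges over subsets of the group. Terms with $|U|\le\lambda$ agree under the two priors. By Parseval's identity, the total variation for group $j$ is at most $\big(\sum_{l>\lambda}\binom{N_j}l\epsilon^{2l}\big)^{1/2}$.

Now $\mathbb E\binom{N_j}l=\binom NlJ^{-l}\le(eN/(Jl))^l$. Put $\varrho=eN\epsilon^2/(J\lambda)\le J^{-2/\lambda}/8$. Summing over groups and using Jensen's inequality, the total variation is at most

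$$J\Big(\sum_{l>\lambda}\varrho^l\Big)^{1/2}\le J\big(\varrho^\lambda/7\big)^{1/2}\le56^{-1/2}<1/4.\qquad∎$$

**The case $L<1024$.** Make every step in $(H/4,H/2]$ a pull step, so that $M\ge cHSA$. A pull wins immediately with probability $1/2$ under $\mu_0$ and $(1+\epsilon)/2$ under $\mu_1$. Otherwise it loses.

Take $\epsilon^2=M/(64K)$. Pinsker's inequality bounds the total variation by $\sqrt{N_0\epsilon^2/2}\le1/4$. Lemma B.4 gives regret at least $c\sqrt{H^3SAK}$. This argument applies to any known delay mechanism.

**Hard instance for $L\ge1024$.** Let $\lambda=\lfloor L/1024\rfloor$ and $J=1$. The coded states are the pairs $(i,b)\in[n]\times\{\pm1\}$, and there are $512\lambda\le S/2$ of them.

Divide $(H/4,H/2]$ into periods, discarding any remainder. Each period has $10\lambda$ pull steps, then $10\lambda$ *code steps*, then one *guess step*. Since $\lambda\le H/1024$, we have $M\ge cHSA$. A coded state evolves as follows.

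- It is unchanged at pull steps.
- At the $l$-th code step, a nonzero action multiplies $b$ by $w^l_i$, and action $0$ does nothing.
- At the guess step, action $0$ guesses $+1$ and any other action guesses $-1$. The agent wins if its guess equals the current sign, and loses otherwise.

Consider an arm with pull step $h$, and let $h+\ell$ be the following guess step. The probability that none of the packets $h+1,\dots,h+\ell$ has arrived by then is $q=q(\ell)$. Since $\ell\le20\lambda<\alpha_F$, we have $q\ge1/2$.

Pulling this arm leads to *win* with probability $q/4$. With probability $1/2$, it leads to a coded state sampled as in Lemma B.5(b), using the parameter $\vartheta$ of the arm. Otherwise it leads to *lose*.

**Lower bound analysis.** Suppose the pull leads to a coded state. If one of the $\ell$ packets arrives in time, the agent can compute the current sign from that packet and its own actions, and it wins.

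If none arrives, all its actions through the guess are independent of $(i,b)$. They select a word $w\in\mathcal C$ and a sign, and the agent wins with probability $\frac12\pm\frac{\epsilon}{2n}\langle\vartheta,w\rangle$. Entering the best word attains the optimum in both cases at once. So the quality of the arm is

$$\frac q4+\frac12\Big[1-q+q\Big(\frac12+\frac\epsilon2\,\mathrm{cor}(\vartheta)\Big)\Big]=\frac12+\frac{q\epsilon}4\,\mathrm{cor}(\vartheta).$$

This is at least $\frac12+\frac\epsilon8$ under $\mu_1$, and at most $\frac12+\frac\epsilon{16}$ under $\mu_0$.

Take $\epsilon^2=\lambda M/(176K)\le1$. The outcome of a pull is a fixed randomization of a sample from Lemma B.5(b), so the first condition of Lemma B.4 holds. With $\delta=\epsilon/16$, the regret is at least

$$cH\sqrt{\lambda MK}\ge c\sqrt{H^3SAKL}.\qquad∎$$

### B.3 Proof of Corollary 4.3

Suppose $\alpha_F<\infty$. The factors defining $q$ are nonincreasing, so $q(j\alpha_F)\le q(\alpha_F)^j\le2^{-j}$. A union bound over steps gives $\mathbb P(\Lambda\ge\ell)\le Hq(\ell)$. Hence

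$$\mathbb E\Lambda\le\alpha_F\sum_{j\ge0}(1\wedge H2^{-j})\le\alpha_F(\log_2H+3).$$

In all cases, $\Lambda<H$.

For known $F$, apply Theorem 4.1 without marks, with $B=S$ and $\gamma=1/K$. For unknown $F$, use the product case with $d_{h+1}=\xi_h$ and $B=S+H+1$. In each case, the condition on $K$ gives $H^2SAB\le C\sqrt{H^3SAK}$. The resulting bounds match Theorem 4.2 up to logarithms. ∎

## Appendix C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

Appendix B.1 uses Assumption 2.1 only through Lemma B.1, in the proof of (2). It therefore suffices to prove (2) with $4^D\wedge B$ in place of $1+\mathbb E^\pi[\Lambda\wedge B]$.

Condition on $\mathcal F_h$. If $h<u<\sigma_{h+1}$, then $u-D\le t_u\le h$. So $(t_{h+1},\dots,t_u)$ is a nondecreasing sequence of length at most $D$, with values in $\{h+1-D,\dots,h\}$. There are at most $\binom{2D}D\le4^D$ such sequences.

By induction on $u$, this sequence and $\mathcal F_h$ determine $\tau_u$ and $a_u$. The behavior of $\pi$ between steps $h$ and $\sigma_{h+1}$ is thus described by a table of at most $4^D$ actions. At step $\sigma_{h+1}$, the augmented state involves only the trajectory after step $h$.

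It follows that $(\Phi^*)^{[h]}-R_h$ is determined by $(h,x_h,a_h)$ and this table. It lies in a nonrandom class whose cardinality has logarithm at most $C4^D\iota$. By Lemmas D.1(c) and D.2, outside an additional event of probability $\gamma/4$, all these functions are $C(4^D\wedge B)\iota$-regular.

Now write $f_h=(\Phi^*)^{[h]}-\Gamma^{[h]}$. As in (5),

$$e_h\le C(4^D\wedge B)\iota\,\mathrm{Var}_{z_h}\big((\Phi^*)^{[h]}\big)+CB\iota\,\mathrm{Var}_{z_h}(\Gamma^{[h]}).$$

By Proposition 3.2, the expected sums of the two variances are at most $3H^2$ and $2H\,\mathrm{gap}(\pi)$. This is the required form of (2). ∎

### C.2 Proof of Theorem 5.2

Put

$$D'=\lfloor\log_4Q\rfloor\le D,\qquad\lambda=\lceil\sqrt{D'}\rceil,\qquad\ell=D'-10\lambda-1.$$

If $\ell<1$, then $Q$ is bounded by an absolute constant. The instance used for $L<1024$ in Appendix B.2 then proves the claim, with no delay. Assume from now on that $\ell\ge1$.

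**Hard instance construction.** Consider the sequences $\eta=(\eta_1,\dots,\eta_\ell)$ of nonnegative integers with $\eta_\ell=0$ and $\eta_l\le\eta_{l+1}+1$. Each satisfies $\eta_l\le\ell-l$. Their number $J$ is the $\ell$-th Catalan number, so

$$\frac{4^\ell}{(\ell+1)(2\ell+1)}\le J\le4^\ell.$$

List them as $\eta^1,\dots,\eta^J$.

Use the frame of Appendix B.2, with coded states $(j,i,b)\in[J]\times[n]\times\{\pm1\}$. Their number is $512\lambda J\le Q/2\le S/2$.

Each period consists of one pull step, $\ell$ *signal steps*, $10\lambda$ code steps and one guess step. Its length is $D'+1$, so $M\ge cHSA/D'$. A pull always leads to a coded state sampled as in Lemma B.5(b). Signal steps leave this state unchanged. Code and guess steps act on $(i,b)$ as before.

The queue follows a known rule. If $u$ is the $l$-th signal step of a period and $s_u$ is a coded state with label $j$, then

$$d_{u+1}=(d_u+1)\wedge(D'-\eta^j_l).$$

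In all other cases, $d_{u+1}=(d_u+1)\wedge D'$. This rule satisfies Assumption 2.2.

**Lower bound analysis.** Suppose the agent pulls at step $h$. Since $h>H/4\ge D'$, we have $d_{h+1}=D'$. The constraint on $\eta^j$ gives $d_{h+l+1}=D'-\eta^j_l$ for $1\le l\le\ell$. The agent observes these queue lengths, so it knows $j$ at the first code step $h+\ell+1$.

During the signal,

$$t_{h+l+1}=h+l+1-D'+\eta_l^j\le h+\ell+1-D'\le h.$$

After the signal, $t_u=u-D'\le h$ through the guess step $u=h+D'$. Thus the agent learns $j$ and nothing further about $(i,b)$. It can choose a different word for each $j$, so the quality of the arm is

$$\frac12+\frac\epsilon{2J}\sum_{j=1}^J\mathrm{cor}(\vartheta_j).$$

Take $\epsilon^2=\lambda J^{1-2/\lambda}M/(176K)$. This is at most $1$, because $\lambda J\le Q$. Lemmas B.4 and B.5, with $\delta=3\epsilon/8$, give regret at least

$$cH\sqrt{\lambda J^{1-2/\lambda}MK}.$$

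Finally, $J\ge Q\,2^{-C\sqrt{D'}}$, $J^{2/\lambda}\le16^{\sqrt{D'}}$ and $M\ge cHSA/D'$. Substituting these bounds proves the theorem. ∎

## Appendix D. Helper Concentration Inequalities

For each row $z$, draw an i.i.d. sequence from $P_z$ in advance, and use its $N$-th term at the $N$-th visit. This does not change the law of the interaction. Let $\hat P_{z,N}$ be the estimator built from the first $N$ terms.

Define the linear part of the estimation error by $\mathsf D_{z,N}f=(\hat P_{z,N}-P_z)f$. In the product case $P_z=p\otimes p'$, define it instead by

$$\mathsf D_{z,N}f=\big((\hat p-p)\otimes p'+p\otimes(\hat p'-p')\big)f.$$

We call $f$ *$\ell$-regular at $z$* if

$$|\mathsf D_{z,N}f|\le\sqrt{\frac{\ell\,\mathrm{Var}_z(f)}N}+\frac{H\ell}N\qquad\text{for all }1\le N\le KH.$$

Adding a constant to $f$ does not affect this property.

**Lemma D.1.** *With probability at least $1-\gamma/4$, the following hold for all $z$, all $1\le N\le KH$ and all $f$ with $\|f\|_\infty\le2H$:*

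*(a) $\mathsf h^2(\hat P_{z,N},P_z)\le CB\iota/N$;*

*(b) $|(\hat P_{z,N}-P_z)f-\mathsf D_{z,N}f|\le CHB\iota/N$;*

*(c) $f$ is $CB\iota$-regular at $z$.*

*Proof.* Let $\hat p$ be the empirical law of $N$ samples from a law $p$ on at most $B$ points. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives

$$\mathbb P\big(\mathrm{KL}(\hat p\|p)>t\big)\le(N+1)^Be^{-Nt}.$$

By a union bound, all the empirical laws used by the algorithm have divergence at most $CB\iota/N$. Part (a) follows, because $\mathsf h^2\le\mathrm{KL}$ and $\mathrm{KL}$ is additive over products.

The difference in (b) is zero outside the product case. In the product case it equals $((\hat p-p)\otimes(\hat p'-p'))f$. Its absolute value is at most $2H\|\hat p-p\|_1\|\hat p'-p'\|_1$, and Pinsker's inequality gives (b).

For (c), put $\delta=\sqrt{\hat p}-\sqrt p$, so that $\hat p-p=2\sqrt p\,\delta+\delta^2$. Applying this to $f-pf$ gives

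$$|(\hat p-p)f|\le2\,\mathsf h(\hat p,p)\sqrt{\mathrm{Var}_p(f)}+4H\,\mathsf h^2(\hat p,p).$$

In the product case, apply this to each factor, with $f$ averaged over the other factor. Averaging does not increase the variance. ∎

**Lemma D.2.** *Let $\ell\ge1$. A fixed $f$ with $\|f\|_\infty\le2H$ is $C\ell$-regular at $z$ with probability at least $1-4KHe^{-\ell}$. Moreover, if $f$ is $\ell$-regular and $\|f'-f\|_\infty\le2/K$, then $f'$ is $11\ell$-regular.*

*Proof.* The first claim is Bernstein's inequality with a union bound over $N$. In the product case, apply it to the two terms of $\mathsf D_{z,N}f$ separately.

For the second claim, note that $2/K\le2H/N$. Hence $|\mathsf D_{z,N}(f'-f)|\le8H/N$ and $\sqrt{\mathrm{Var}_z(f)}\le\sqrt{\mathrm{Var}_z(f')}+2H/N$. Substitute these into the definition of regularity. ∎

**Lemma D.3.** *Let $X_1,\dots,X_K\in[0,1]$ be adapted, with conditional means $\bar X_k$ given the past. With probability at least $1-\delta$,*

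$$\sum_k\bar X_k\le2\sum_kX_k+2\log(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le k}(\bar X_i/2-X_i)\big)$ is a supermartingale. Apply Markov's inequality. ∎
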